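# Certifying and Learning Fair Classifiers from Label Proportions under Generic Base Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label proportions, the frequencies of true and predicted labels in each sub-population, are known to give lower bounds on the unfairness and the error of a classifier. We show that for generic base rates they also certify fairness and suffice for learning. Fix $k$ labels, arbitrary class-conditional distributions in $m$ sub-populations, and a hypothesis class of Natarajan dimension $d$, where $m\ge d+k+1$. For almost all base rates, every classifier in the class whose exact label proportions are consistent with equalized odds satisfies equalized odds outside at most $d$ sub-populations. Both $d$ and $d+k+1$ are sharp.

Suppose also that the class contains a fair classifier and that the sub-populations have equal weights. Then the base rates and the unlabeled distributions suffice to learn a classifier with unfairness at most $d/m$, whose error exceeds that of the best fair classifier in the class by at most $d/m$ plus an arbitrarily small slack. For binary labels, no learner can guarantee an excess error below $d/(3m)$. For independent smooth base rates, we extend the learning result to nearly fair classifiers and finite unlabeled samples. Lastly, for equal weights and independent base rates with known bounded densities, the unfairness of a given classifier can be estimated at rate $O(1/\ln m)$, and in general no faster.

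**Keywords:** Equalized odds, fairness auditing, learning from label proportions, Natarajan dimension, ecological inference

## 1. Introduction

Checking that a classifier satisfies equalized odds (Hardt et al., 2016), or training one that does, normally requires records that link individuals to their true labels. Such records are often unavailable, while the frequency of each label in each region, its *base rate*, is public. Sabato and Yom-Tov (2020) and Sabato et al. (2024) showed that aggregates of this kind can prove that a classifier is unfair. If a classifier is fair, then a single confusion matrix maps the base rates of every region to its prediction rates, and a linear program checks whether such a matrix exists.

Their guarantees go in one direction. A classifier that fails the test is unfair, but nothing is guaranteed about one that passes. In this work, we prove a converse.

As a motivating example, consider a team that builds a screening rule for a disease from unlabeled records and published regional prevalence. The team searches a class of models for one that passes the test and has a small apparent error. It may have found a fair and accurate rule. It may also have found a rule whose regional disparities cancel in the aggregates, since the search rewards such cancellations. A regulator faces the same question when a company tunes its model after seeing the base rates. How much unfairness can be hidden in this way?

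We show that *a class of dimension $d$ can hide unfairness in at most $d$ regions*. The class and the distributions of instances given region and label are arbitrary, but they are fixed before the base rates. The statement then holds for Lebesgue-almost all base rates, simultaneously for all classifiers in the class, provided that the proportions are exact and there are $m\ge d+k+1$ regions (Theorem 1). Neither number can be improved (Proposition 4).

This turns the audit into a learning rule: among the classifiers that pass, choose one with the smallest apparent error. Suppose that the regions have equal weights and the class contains a fair classifier. Then the output has unfairness at most $d/m$, and excess error at most $d/m$ up to an optimization slack (Theorem 5). No labeled individual is used, and no classifier in the class needs to be accurate.

We next drop the requirements of exact fairness and exact proportions. Here we assume that the base rates are independent and $\sigma$-smooth, a condition that holds after a small random perturbation. For fixed $k$, equal weights and $d\ge1$, the excess error relative to classifiers of unfairness at most $\tau$ is
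$$O\!\left(\frac{d\ln(m/\sigma)}{m}+\frac{\tau}{\sigma}\right),$$
plus a term that vanishes with the size of the unlabeled sample (Theorem 7). For binary labels and small $\sigma$, we prove a lower bound for all learners that matches this up to the logarithm (Theorem 10). In particular, without a nearly fair classifier to compete with, a constant excess error is unavoidable however many regions there are. In this setting, fairness is what makes learning possible.

Lastly, we ask whether label proportions determine the unfairness of a classifier that is far from fair. For equal weights and independent base rates with known bounded densities, they do, but the optimal worst-case rate is $1/\ln m$ (Theorem 11). Thus, learning a fair classifier to accuracy $\epsilon$ takes $O(d/\epsilon+k)$ regions, while measuring the unfairness of one given classifier to the same accuracy can take $e^{\Omega(1/\epsilon)}$ regions.

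**Paper structure.** Section 2 reviews related work, and Section 3 defines the setting. Section 4 proves the certification theorem. Section 5 studies learning, and Section 6 studies estimation. Section 7 discusses limitations. Two proofs are deferred to the appendices.

## 2. Related work

The unfairness measure and the label-proportions test are due to Sabato and Yom-Tov (2020), and were extended to multiclass classification by Sabato et al. (2024, 2025). These works evaluate the tightness of their lower bounds experimentally, and suggest using them in classifier design. Sabato et al. (2024) also observe that for binary labels, two regions often reveal little. The case $d=0$, $k=2$ of Theorem 1 shows that three regions generically suffice.

Yan and Zhang (2022) study audits that remain valid if the owner changes the model, and Godinot et al. (2024) relate the difficulty of such audits to model capacity. See also Verma et al. (2026). The auditor in these works queries individual predictions. Woodworth et al. (2017) study learning under equalized odds from labeled individuals.

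Guarantees for learning from label proportions typically assume that all bags share their class-conditional distributions (Quadrianto et al., 2009; Scott and Zhang, 2020), that bags are sampled from one distribution (Li et al., 2024), or that bags are nearly pure (Yu et al., 2014). If bags are regions, the first assumption says that *every* classifier is fair. We need only the classifier that we compete with to be fair. This holds, for instance, if it uses features whose class-conditional distributions are the same in all regions, even if the learner does not know which features these are. Relatedly, Arjovsky et al. (2019) identify invariant linear predictors from sufficiently many environments in general position, using labeled data.

In ecological inference, assumption-free bounds go back to Duncan and Davis (1953). Point identification usually assumes that the regional tables are constant (Goodman, 1953), or mean-independent of the base rates given covariates (McCartan and Kuriwaki, 2025). A classifier tuned to the base rates need not satisfy either assumption. The setting of Section 6 is a random-coefficient model (Beran and Hall, 1992). Gaillac and Gautier (2022) study density estimation in such models when the regressors have limited variation, where logarithmic rates also arise.

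We borrow several techniques. Lemma 2 follows the packing argument of Dudley (1978). Lemma 3 is a covering argument of the kind used for generic embeddings by Sauer et al. (1991). Section 5.2 combines smoothed analysis (Spielman and Teng, 2004) with the small-ball method (Mendelson, 2015). Theorem 11 uses Jackson's kernel and the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 3. Preliminaries

We mostly follow the notation of Sabato et al. (2024). The label set is $\mathcal Y=\{0,\dots,k-1\}$, where $k\ge2$. The simplex over $\mathcal Y$ is $\Delta$, its vertices are $e_y$, and $\mathcal M_\Delta$ is the set of $k\times k$ matrices with rows in $\Delta$. The protected attribute takes values in a set $\mathcal G$ of $m$ *regions*. Region $g$ has weight $w_g>0$ and base rates $\pi_g\in\Delta$, where $\sum_gw_g=1$. Let $W_s$ be the total weight of the $s$ heaviest regions, with $W_s=1$ for $s\ge m$. For equal weights, $W_s\le s/m$.

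An individual with region $g$ and label $y$ has an instance drawn from a distribution $\mathcal D_g^y$ on a space $\mathcal X$. The instance may include the region. A classifier is a measurable map $h:\mathcal X\to\mathcal Y$. Its confusion matrix in region $g$ is $A_g(h)\in\mathcal M_\Delta$, whose row $\alpha_g^y(h)$ is the distribution of $h(X)$ for $X\sim\mathcal D_g^y$. The classifier is *fair* if all the matrices $A_g(h)$ are equal. Its prediction rates and error are
$$\hat p_g(h)=A_g(h)^T\pi_g,\qquad \mathrm{error}(h)=\sum_{g,y}w_g\pi_g^y\,(1-\alpha_g^{yy}(h)).$$

For $b\in\Delta$ and $a\in[0,1]^k$, let $\eta(b,a)$ be the least $\eta\in[0,1]$ such that $a\ge(1-\eta)b$ coordinatewise. Denote the rows of a *baseline* $B\in\mathcal M_\Delta$ by $b^y$. The measure of Sabato et al. (2024) is the smallest fraction of the population that does not follow a common baseline:
$$\mathrm{unfairness}(h)=\min_{B\in\mathcal M_\Delta}\sum_{g,y}w_g\pi_g^y\,\eta(b^y,\alpha_g^y(h)).$$

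Write $\mathrm{TV}(a,b)=\frac12\|a-b\|_1$, and note that $\mathrm{TV}(a,b)\le\eta(b,a)$ for $a,b\in\Delta$. For $E\subseteq\mathcal G$, define
$$\mathrm{error}(B)=\sum_{g,y}w_g\pi_g^y(1-b^{yy}),\qquad \mathrm{res}(h,B)=\sum_gw_g\,\mathrm{TV}(\hat p_g(h),B^T\pi_g),$$
$$\mathrm{dist}_E(h,B)=\sum_{g\notin E}\sum_yw_g\pi_g^y\,\mathrm{TV}(\alpha_g^y(h),b^y).$$
The first two quantities can be calculated from label proportions, while the third depends on the hidden confusion matrices. By the triangle inequality,
$$\mathrm{res}(h,B)\le \mathrm{dist}_\emptyset(h,B),\qquad |\mathrm{error}(h)-\mathrm{error}(B)|\le W_{|E|}+\mathrm{dist}_E(h,B).\tag{1}$$
We say that $h$ *passes with baseline $B$* if $\hat p_g(h)=B^T\pi_g$ for all $g$. This is feasibility in the linear program of Sabato et al. (2024, Section 5).

A class $\mathcal H$ *shatters* a finite set if one can assign two distinct labels to each of its points, so that every choice among these labels is realized by some $h\in\mathcal H$. The *Natarajan dimension* is the largest size of a shattered set. For $k=2$, it is the VC dimension. Throughout, $\mathcal H$ is a nonempty class of Natarajan dimension at most $d$. Natarajan's lemma states that $\mathcal H$ induces at most $(nk^2)^d$ labelings on any $n$ points (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4).

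## 4. Certifying fairness from label proportions

Some base rates are uninformative. For instance, if all the $\pi_g$ are equal, then every classifier with equal prediction rates passes. Our main result shows that such base rates are exceptional. "Almost all" refers to the uniform measure on $\Delta^m$.

**Theorem 1** *Fix $\mathcal H$ and $\{\mathcal D_g^y\}$, and suppose that $m\ge d+k+1$. For almost all $(\pi_g)_{g\in\mathcal G}$, the following holds for all $h\in\mathcal H$ and $B\in\mathcal M_\Delta$. If $h$ passes with baseline $B$, then $A_g(h)=B$ for all but at most $d$ regions. In particular,*
$$\mathrm{unfairness}(h)\le W_d\qquad\text{and}\qquad|\mathrm{error}(h)-\mathrm{error}(B)|\le W_d.$$

Intuitively, hiding a deviation in one region imposes one equation on the classifier, and the class has only $d$ degrees of freedom. Since $\mathcal H$ need not have a parametrization, we count degrees of freedom using covering numbers.

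### 4.1 Counting cancellations

**Lemma 2** *Let $\gamma\in(0,1)$ and $K=3(d+1)mk^3/\gamma$. There is a set $\mathcal H_\gamma\subseteq\mathcal H$ of size at most $(2K\ln K)^d$, such that for every $h\in\mathcal H$, some $h'\in\mathcal H_\gamma$ satisfies $\mathrm{TV}(\alpha_g^y(h),\alpha_g^y(h'))\le\gamma$ for all $g,y$.*

**Proof** Let $\bar{\mathcal D}$ be the average of the $mk$ distributions $\mathcal D_g^y$, and let $\gamma'=\gamma/(mk)$. Consider $N\ge2$ members of $\mathcal H$, every two of which disagree with $\bar{\mathcal D}$-probability greater than $\gamma'$. Draw $n=\lceil2\ln N/\gamma'\rceil\le3\ln N/\gamma'$ points from $\bar{\mathcal D}$. The probability that some pair agrees on all the points is at most $\binom N2e^{-\gamma'n}<1$.

Hence $N\le(nk^2)^d$ by Natarajan's lemma. Thus $d\ge1$, and $x=N^{1/d}$ satisfies $x\le K\ln x$. Since $\ln x\le\ln K+x/(2K)$, we get $x\le2K\ln K$.

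Let $\mathcal H_\gamma$ be a maximal family with pairwise disagreement greater than $\gamma'$. Every $h$ disagrees with one of its members with probability at most $\gamma'$ under $\bar{\mathcal D}$, hence at most $\gamma$ under each $\mathcal D_g^y$. ∎

If $\pi$ is uniform on $\Delta$, then for every $v\ne0$ and $t>0$,
$$\mathbb P\big[|\langle v,\pi\rangle|\le t\|v\|_\infty\big]\le4kt.\tag{2}$$
To see this, assume that $v_y=\|v\|_\infty=1$ and $t<1/2$, and condition on the ratios between the coordinates of $\pi$ other than $y$. Then $\langle v,\pi\rangle=\pi^y+(1-\pi^y)a$ for a constant $a\in[-1,1]$, and $\pi^y$ has density $(k-1)(1-x)^{k-2}\le k$. If $a\ge1/2$, the event is empty. Otherwise, it confines $\pi^y$ to an interval of length at most $4t$.

For an integer $D\ge0$, call a set $S\subseteq(\mathbb R^k)^{\mathcal G}$ *$D$-thin* if it can be covered by $o(\gamma^{-(D+1)})$ maximum-norm balls of radius $\gamma$, as $\gamma\to0$.

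**Lemma 3** *Let $S$ be $D$-thin. For almost all $(\pi_g)$, every $v\in S$ has at most $D$ regions $g$ such that $v_g\ne0$ and $\langle v_g,\pi_g\rangle=0$.*

**Proof** Fix $T\subseteq\mathcal G$ of size $D+1$ and a rational $\theta>0$. Let $Z$ be the set of base rates for which some $v\in S$ has $\|v_g\|_\infty\ge2\theta$ and $\langle v_g,\pi_g\rangle=0$ for all $g\in T$.

Take a cover of $S$ by $N(\gamma)=o(\gamma^{-(D+1)})$ balls of radius $\gamma\le\theta$. For base rates in $Z$, some center $v'$ satisfies $\|v'_g\|_\infty\ge\theta$ and $|\langle v'_g,\pi_g\rangle|\le\gamma$ for all $g\in T$. By Eq. (2) and independence, $Z$ has outer measure at most $N(\gamma)(4k\gamma/\theta)^{D+1}$, which tends to zero. There are countably many pairs $(T,\theta)$, so the lemma follows. ∎

**Proof** [of Theorem 1] For each $z\in\mathcal Y$, and each pair of maps $\zeta:\mathcal G\to\mathcal Y$ and $f:\mathcal G\to\mathcal G$, define
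$$S_z=\big\{(A_g(h)e_z-u)_{g\in\mathcal G}\ :\ h\in\mathcal H,\ u\in[0,1]^k\big\},$$
$$S_{\zeta,f}=\big\{\big((A_g(h)-A_{f(g)}(h))\,e_{\zeta(g)}\big)_{g\in\mathcal G}\ :\ h\in\mathcal H\big\}.$$
By Lemma 2, $S_{\zeta,f}$ has covers of size $O(\gamma^{-d}\ln^d(1/\gamma))$, so it is $d$-thin. Adding a grid for $u$ shows that $S_z$ is $(d+k)$-thin. Fix base rates for which the conclusion of Lemma 3 holds for all of these finitely many sets.

Suppose that $h$ passes with baseline $B$. Then for every $g$, each column of $A_g(h)-B$ is orthogonal to $\pi_g$.

We first locate the columns of $B$ among the confusion matrices. Apply Lemma 3 to $S_z$ with $u=Be_z$. At most $d+k$ regions have $A_g(h)e_z\ne Be_z$. Since $m>d+k$, there is a region $g_z$ with $A_{g_z}(h)e_z=Be_z$.

This removes the degrees of freedom of $B$. For each $g$, let $\zeta(g)$ be a column in which $A_g(h)$ and $B$ differ, or any column if they are equal, and let $f(g)=g_{\zeta(g)}$. The element of $S_{\zeta,f}$ defined by $h$ has the components $(A_g(h)-B)e_{\zeta(g)}$. Component $g$ is orthogonal to $\pi_g$, and it is nonzero exactly when $A_g(h)\ne B$. By Lemma 3, this happens in at most $d$ regions.

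The bound on the unfairness follows by using $B$ as the baseline. The bound on the error follows from Eq. (1). ∎

### 4.2 Sharpness

**Proposition 4** *Let $k\ge2$ and $d\ge0$.*

*(a) For every $m\ge d+k+1$, there are $\mathcal H$ and $\{\mathcal D_g^y\}$ such that for all base rates, some $h\in\mathcal H$ passes with a baseline that differs from exactly $d$ of its confusion matrices.*

*(b) For $m=d+k$, there are $\mathcal H$ and $\{\mathcal D_g^y\}$ such that for a set of base rates of positive measure, some $h\in\mathcal H$ passes although its $m$ confusion matrices are all distinct.*

**Proof** Let $\mathcal D_g^y$ be uniform on $\{g\}\times\{y\}\times[0,1]$. Fix a set $J$ of $d$ regions and numbers $\epsilon_g\in[0,1/12]$. Let $\mathcal H$ consist of the classifiers
$$h_\theta(g,y,u)=\mathbb I\big[u\le\tfrac12+\theta_g+\epsilon_g\mathbb I[y=0]\big],$$
where $|\theta_g|\le1/4$ for $g\in J$, and $\theta_g=0$ otherwise. These classifiers predict only $0$ or $1$. They agree outside $J$ and are nested within each region of $J$, so the dimension is at most $d$. The rate of predicting $1$ in region $g$ is $\frac12+\theta_g+\epsilon_g\pi_g^0$.

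For (a), let $\epsilon_g=1/12$ on $J$ and $\epsilon_g=0$ elsewhere. With $\theta_g=-\epsilon_g\pi_g^0$, the classifier passes with the baseline whose rows are all $(\frac12,\frac12,0,\dots,0)$. It deviates from this baseline exactly on $J$.

For (b), let the $\epsilon_g$ be distinct, so that the confusion matrices are distinct for every $\theta$. Index the $k$ regions outside $J$ by the labels, and suppose that each of them gives its own label a base rate of at least $3/4$. The matrix $\Pi$ whose rows are their base rates satisfies $\|I-\Pi\|_\infty\le1/2$ in operator norm, so $\|\Pi^{-1}\|_\infty\le2$. Hence, some $v$ with $\|v\|_\infty\le1/6$ satisfies $\langle v,\pi_g\rangle=\epsilon_g\pi_g^0$ for all $g\notin J$. Setting $\theta_g=\langle v,\pi_g\rangle-\epsilon_g\pi_g^0$, the classifier passes with the baseline whose rows are $(\frac12-v_y,\frac12+v_y,0,\dots,0)$. ∎

## 5. Learning a fair classifier from label proportions

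A *learner* receives $\mathcal H$, the weights, the base rates, and unlabeled data from each region. In the exact setting, it receives the unlabeled distributions $\sum_y\pi_g^y\mathcal D_g^y$, which determine $\hat p_g(h)$ for every $h$. More generally, it has estimates $\tilde p_g(h)$ such that
$$\forall h\in\mathcal H,\qquad\sum_gw_g\,\mathrm{TV}(\tilde p_g(h),\hat p_g(h))\le\nu.\tag{3}$$
Given a tolerance $\tau\ge0$, the learner competes with
$$\mathrm{OPT}_\tau=\inf\{\mathrm{error}(h): h\in\mathcal H,\ \mathrm{unfairness}(h)\le\tau\}.$$

---

**Algorithm 1** Fair learning from label proportions

**Input:** $\mathcal H$, $(w_g)$, $(\pi_g)$, estimates $\tilde p_g$ with accuracy $\nu$, tolerance $\tau$, slack $\gamma>0$

1. Let $F$ be the set of pairs $(h,B)\in\mathcal H\times\mathcal M_\Delta$ with $\sum_gw_g\mathrm{TV}(\tilde p_g(h),B^T\pi_g)\le\tau+\nu$.
2. Select $(\hat h,\hat B)\in F$ with $\mathrm{error}(\hat B)\le\inf_{(h,B)\in F}\mathrm{error}(B)+\gamma$.
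3. Return $\hat h$.

---

For each $h$, the minimization over $B$ is a linear program.

Suppose that $\mathrm{unfairness}(h)\le\tau$ for some $h\in\mathcal H$, and let $B$ be its optimal baseline. Then $\mathrm{dist}_\emptyset(h,B)\le\tau$. By Eqs. (1) and (3), $(h,B)\in F$ and $\mathrm{error}(B)\le\mathrm{error}(h)+\tau$. Therefore,
$$\mathrm{error}(\hat B)\le\mathrm{OPT}_\tau+\tau+\gamma,\qquad \mathrm{res}(\hat h,\hat B)\le\tau+2\nu.\tag{4}$$

### 5.1 Fair classifiers

**Theorem 5** *Fix $\mathcal H$ and $\{\mathcal D_g^y\}$. Suppose that $m\ge d+k+1$ and that $\mathcal H$ contains a fair classifier. For almost all base rates, Alg. 1 with $\tau=\nu=0$ returns $\hat h$ such that*
$$\mathrm{unfairness}(\hat h)\le W_d\qquad\text{and}\qquad\mathrm{error}(\hat h)\le\mathrm{OPT}_0+W_d+\gamma.$$

**Proof** By Eq. (4), $\hat h$ passes with baseline $\hat B$, and $\mathrm{error}(\hat B)\le\mathrm{OPT}_0+\gamma$. Apply Theorem 1. ∎

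### 5.2 Nearly fair classifiers and estimated proportions

To allow positive $\tau$ and $\nu$, we need a quantitative form of genericity.

**Definition 6 (Smooth base rates)** *Let $\sigma\in(0,1]$. A random vector $\pi\in\Delta$ is $\sigma$-smooth if there is a fixed $c\in(0,1]^k$ such that $\pi\le c$ always, and for all $v\in\mathbb R^k$,*
$$\mathbb P\Big[|\langle v,\pi\rangle|<\sigma\sum_yc^y|v_y|\Big]\le\frac14.$$

The vector $c$ allows each label to be measured on its own scale, which is useful for rare labels. Here are two examples with $c=(1,\dots,1)$.

- Let $k=2$, and let $\pi^1$ be uniform on an interval of length $8\sigma$ inside $[\frac14,\frac34]$. Then $\pi$ is $\sigma$-smooth. Indeed, if $v_0v_1\ge0$ then $|\langle v,\pi\rangle|\ge\|v\|_1/4$. Otherwise, $\langle v,\pi\rangle$ is affine in $\pi^1$ with slope $\pm\|v\|_1$.
- Let $\pi=(1-\epsilon)\pi^\circ+\epsilon u$, where $\pi^\circ\in\Delta$ is arbitrary and $u$ is uniform on $\Delta$. Then $\pi$ is $\epsilon/(32k^2)$-smooth. Indeed, $\langle v,\pi\rangle=\langle v',u\rangle$ for $v'=\epsilon v+(1-\epsilon)\langle v,\pi^\circ\rangle\mathbf 1$. Since $\langle v',\pi^\circ\rangle=\langle v,\pi^\circ\rangle$, we have $\|v\|_1\le2k\|v'\|_\infty/\epsilon$, and Eq. (2) applies.

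The distributions of the base rates may differ between regions and may depend on $\{\mathcal D_g^y\}$. The learner does not know them. Below, $\gamma,\delta\in(0,1)$, $C$ is a sufficiently large universal constant, and
$$s=\Big\lceil C\Big((d+k^2)\ln\frac{mk}{\sigma\gamma}+\ln\frac1\delta\Big)\Big\rceil.$$

**Theorem 7** *Fix $\mathcal H$, $\{\mathcal D_g^y\}$ and the weights, and let the $\pi_g$ be independent and $\sigma$-smooth. With probability at least $1-\delta$, the following holds whenever Eq. (3) is satisfied and some member of $\mathcal H$ has unfairness at most $\tau$. For $\rho=8(\tau+2\nu)/\sigma+\gamma$, the output of Alg. 1 satisfies*
$$\mathrm{error}(\hat h)\le\mathrm{OPT}_\tau+W_s+2\rho\qquad\text{and}\qquad\mathrm{unfairness}(\hat h)\le W_s+2\sqrt{k\rho}.$$

With $n$ unlabeled examples from each region, the empirical prediction rates satisfy Eq. (3) with probability $1-\delta$ for
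$$\nu=O\Big(\sqrt{(d\ln(nk)+k+\ln(m/\delta))/n}\Big).$$
This is the Vapnik–Chervonenkis inequality for the sets $\{x:h(x)\in Z\}$, $Z\subseteq\mathcal Y$, whose growth function is at most $2^k(nk^2)^d$.

The main step in the proof of Theorem 7 is a stable version of Theorem 1.

**Lemma 8** *Under the assumptions of Theorem 7, with probability at least $1-\delta$, for every $h\in\mathcal H$ and $B\in\mathcal M_\Delta$ there is a set $E$ of at most $s$ regions such that*
$$\mathrm{dist}_E(h,B)\le\frac8\sigma\,\mathrm{res}(h,B)+\gamma.$$

**Proof** If $s\ge m$, take $E=\mathcal G$. Assume that $s<m$, so that also $d<m$.

First, fix $h$ and $B$. Let $c_g$ be the vector in Definition 6 for $\pi_g$, and let $v_{g,z}=(A_g(h)-B)e_z$. Define
$$x_g=\frac{w_g}2\sum_z\sum_yc_g^y\,|(v_{g,z})_y|,\qquad R_g=\frac{w_g}2\sum_z|\langle v_{g,z},\pi_g\rangle|.$$
The $x_g$ are deterministic, $\mathrm{dist}_E(h,B)\le\sum_{g\notin E}x_g$, and $\mathrm{res}(h,B)=\sum_gR_g$.

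Call column $z$ *bad* in region $g$ if $v_{g,z}$ satisfies the event in Definition 6. By Markov's inequality, with probability at least $1/2$, bad columns contribute at most half of $x_g$. Thus, the independent indicators $I_g=\mathbb I[R_g\ge\sigma x_g/2]$ have means at least $1/2$.

Let $E$ index the $s$ largest values of $x_g$, and let $\theta$ be the smallest of these values. If $\theta=0$ then $\mathrm{dist}_E(h,B)=0$. Otherwise, let $x'_g=\min\{x_g,\theta\}$ and $X=\sum_gx'_g$. Then $X\ge s\theta$ and $\sum_g(x'_g)^2\le\theta X$. Hoeffding's inequality gives
$$\mathbb P\Big[\sum_gI_gx'_g<X/4\Big]\le e^{-X/(8\theta)}\le e^{-s/8}.$$
Outside this event, $\mathrm{res}(h,B)\ge\sigma X/8\ge\sigma\,\mathrm{dist}_E(h,B)/8$.

Now let $\gamma'=\sigma\gamma/18$. Take a union bound over $h\in\mathcal H_{\gamma'}$ and over the baselines whose entries are multiples of $1/\lceil k/\gamma'\rceil$. By Lemma 2, the logarithm of the number of these pairs is $O((d+k^2)\ln(mk/(\sigma\gamma)))$. Hence, the total failure probability is at most $\delta$.

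Any $(h,B)$ can be replaced by one of these pairs while moving every row by at most $\gamma'$ in total variation. This changes each of $\mathrm{res}$ and $\mathrm{dist}_E$ by at most $2\gamma'$. Since $2\gamma'(1+8/\sigma)\le\gamma$, the lemma follows. ∎

The function $\eta$ is discontinuous at baselines with zero entries. The next lemma overcomes this by shifting the baseline. It is used again in Appendix B.

**Lemma 9** *Let $b\in\Delta$ and $0<x<1/k$. Let $\bar b\in\Delta$ be proportional to the vector $(\max\{b_z-x,0\})_{z\in\mathcal Y}$. Then for all $a,a'\in[0,1]^k$,*
$$\eta(\bar b,a)\le\eta(b,a')+kx+\frac1x\max_z\big(\sqrt{a_z}-\sqrt{a'_z}\big)^2.$$

**Proof** Let $\psi=1-\eta(b,a')$, and let $\xi$ be the last term on the right. If $\xi\ge\psi$, the right-hand side is at least $1$. Otherwise, for each $z$ with $b_z>x$,
$$\sqrt{a_z}\ge\sqrt{\psi b_z}-\sqrt{\xi x}\ge\sqrt{(\psi-\xi)(b_z-x)},$$
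where the second step is the Cauchy–Schwarz inequality. The normalizing constant of $\bar b$ is at least $1-kx$. Hence $a\ge(\psi-\xi)(1-kx)\bar b$, which proves the claim. ∎

**Proof** [of Theorem 7] By Lemma 8 and Eq. (4), $\mathrm{dist}_E(\hat h,\hat B)\le\rho$ for some $E$ of size at most $s$. The error bound follows from Eqs. (1) and (4), since $\tau+\gamma\le\rho$.

The unfairness bound is trivial if $k\rho\ge1$. Otherwise, apply Lemma 9 to each $g\notin E$ and each $y$, with $a=\alpha_g^y(\hat h)$, $a'=b=\hat b^y$ and $x=\sqrt{\rho/k}$. Since $(\sqrt{a_z}-\sqrt{b_z})^2\le\mathrm{TV}(a,b)$, summing gives $\mathrm{unfairness}(\hat h)\le W_s+kx+\rho/x$, as required. ∎

### 5.3 A lower bound for all learners

Both terms in the excess error are necessary. This holds even for learners that know the unlabeled distributions exactly, output classifiers outside $\mathcal H$, and ignore fairness.

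**Theorem 10** *Let $k=2$, $w_g=1/m$, $1\le d\le m$, $0<\sigma\le1/8000$ and $\tau\ge0$. For each of the following statements, there is a class of VC dimension at most $d$ such that for every learner, the statement holds for some $\{\mathcal D_g^y\}$ and some independent, absolutely continuous, $\sigma$-smooth base rates.*

*(a) The class contains a fair classifier $h^*$, and $\mathbb E[\mathrm{error}(\hat h)-\mathrm{error}(h^*)]\ge d/(3m)$.*

*(b) The class contains a classifier $h^*$ whose unfairness is always at most $\tau$, and $\mathbb E[\mathrm{error}(\hat h)-\mathrm{error}(h^*)]\ge\min\{1/5,\ \tau/(55\sigma)\}$.*

The proof is given in Appendix A. By part (a), the excess error in Theorem 5 is optimal up to a factor of $3$ for binary labels and equal weights.

## 6. Estimating the unfairness of a given classifier

We now consider a single classifier, which may be far from fair, and ask for the value of its unfairness. An estimator sees only the pairs $(\pi_g,\hat p_g)$. In this section we assume that it also knows the distributions of the base rates.

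**Theorem 11** *Let $w_g=1/m$, where $m\ge2$. Let the confusion matrices be arbitrary and fixed, and let the $\pi_g$ be independent with known distributions.*

*(a) Suppose that each $\pi_g$ has density at most $L$ with respect to the uniform distribution on $\Delta$. There is an estimator $\hat U$ such that for all confusion matrices, $\mathbb E|\hat U-\mathrm{unfairness}|\le C_{k,L}/\ln m$, where $C_{k,L}$ depends only on $k$ and $L$.*

*(b) Suppose that $k=2$ and each $\pi_g^1$ is uniform on $[\frac13,\frac23]$. There is a constant $c>0$ such that for all sufficiently large $m$, every estimator has $\mathbb E|\hat U-\mathrm{unfairness}|\ge c/\ln m$ for some confusion matrices.*

The proof is given in Appendix B. The idea of part (a) is that a polynomial in the prediction rates of a region is a polynomial in its base rates. Extrapolating to the base rates $e_y$ gives information about row $y$ of the confusion matrix. This suffices, because the unfairness measure treats each row separately.

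## 7. Discussion

For generic base rates, the label-proportions test has a converse whose loss is determined by the dimension of the class from which the classifier is selected. This justifies using the test for model selection when regions outnumber degrees of freedom. It also suggests a rule for regulators. If the classifier is fixed before generic base rates are realized, then $d=0$, and exact proportions from $k+1$ regions decide whether it is fair, however complex it is.

The results have limitations. They require the class-conditional distributions to stay fixed as the base rates vary. They are vacuous when $d\ge m$, which includes classes with a free threshold in every region, and Theorem 10(a) shows that a constant loss is then unavoidable. We have not addressed the running time of the search over $\mathcal H$. We also leave open whether the logarithm in Theorem 7 is needed, and whether its unfairness guarantee is optimal among learners.

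## Appendix A. Proof of Theorem 10

In both parts we draw the problem at random and bound the average excess error. Some fixed problem then attains the bound. Write $q_g=\pi_g^1$.

**Proof** [of part (a)] Let $\mathcal X=\mathcal G\times\{0,1\}\times[0,1]$. We call the second coordinate the *side*. The third coordinate $u$ is uniform and independent of everything else. Region $g$ has parameters $j_g\in\{0,1\}$ and $t_g\in[0.9,1]$. Its negatives all lie on side $1-j_g$, and each of its positives lies on side $j_g$ with probability $t_g$. Each $q_g$ is independently uniform on $[0.525,0.526]$, which is $\sigma$-smooth by the first example after Definition 6.

Fix a set $J$ of $d$ regions. Outside $J$, set $(j_g,t_g)=(1,0.9)$, and let every member of $\mathcal H$ predict the side. This prediction is Bayes-optimal there. In $J$, draw all the $j_g$ and $t_g$ uniformly and independently.

In each region of $J$, a member of $\mathcal H$ selects a side and a threshold, and predicts $1$ on the points of that side with $u$ at most the threshold. Two points of one region cannot be shattered, so the VC dimension is at most $d$. Let $h^*$ select side $j_g$ and threshold $0.9/t_g$. It has false positive rate $0$ and true positive rate $0.9$ everywhere. Thus it is fair, and its error in each region is $0.1q_g\le0.0526$.

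Fix $g\in J$. The learner's information about this region consists of $q_g$ and the mass $p_g$ of side $1$. Given $q_g$, this mass is uniform on $[0.9q_g,q_g]$ if $j_g=1$, and on $[1-q_g,1-0.9q_g]$ if $j_g=0$. The two intervals have the same length, and their intersection is $[1-q_g,q_g]$. The mass falls in the intersection with probability $(2q_g-1)/(0.1q_g)\ge0.95$. In that case, $j_g$ is uniform given the entire input of the learner.

Moreover, in that case each side carries a mass of at least $1-q_g$ of positives under one value of $j_g$, and a mass of $1-q_g$ of negatives under the other. Hence any classifier has average error at least $1-q_g\ge0.474$ in the region. The expected excess error in each region of $J$ is therefore at least $0.95\cdot0.474-0.0526>1/3$. It is nonnegative in the other regions. ∎

**Proof** [of part (b)] Let $\lambda=\min\{1,\tau/(11\sigma)\}$. Draw one uniform sign $\omega\in\{+1,-1\}$. For each region, draw $t_g^{+}$ and $t_g^{-}$ independently and uniformly from $[-4\sigma,4\sigma]$, and set
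$$q_g=\tfrac12+t_g^--t_g^+.$$
An instance consists of its region and a symbol. With probability $1-\lambda$, independently of the label, the symbol is one of two special values and reveals the label. Otherwise it is a bit $x$, where
$$\mathbb P[x=1\mid g,y]=\tfrac12+t_g^\omega+\tfrac14\omega(2y-1).$$
The sign $\omega$ and the values $t_g^\omega$ determine $\{\mathcal D_g^y\}$. Conditioned on them, the $q_g$ are independent and uniform on intervals of length $8\sigma$ inside $[\frac14,\frac34]$. Hence they are $\sigma$-smooth.

Let $\mathcal H=\{h_+,h_-\}$. Both classifiers output the label when it is revealed. Otherwise, $h_+$ outputs $x$ and $h_-$ outputs $1-x$. Let $h^*=h_\omega$. Its error rate, conditioned on any region and label, lies in $[\lambda(\frac14-4\sigma),\lambda(\frac14+4\sigma)]$. Taking the lower endpoint as the error rate of the baseline gives
$$\mathrm{unfairness}(h^*)\le\frac{8\sigma\lambda}{3/4}\le\tau.$$

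The frequency of $x=1$ among the bits of region $g$ is $\frac12+\frac12(t_g^++t_g^-)$ for both signs. Hence, given all the $t_g^{\pm}$, the input of the learner does not depend on $\omega$. After averaging over $\omega$, the bit is independent of the label. Therefore any classifier has average error at least $\lambda\min\{q_g,1-q_g\}\ge\lambda(\frac12-8\sigma)$ in region $g$. The expected excess error is at least $\lambda(\frac14-12\sigma)\ge\lambda/5$. ∎

## Appendix B. Proof of Theorem 11

Denote the unfairness of the classifier by $U$.

**Proof** [of part (a)] Let $r=\lfloor\ln m/(8k\ln(8kL))\rfloor$ and $D=2kr$, so that $(8kL)^D\le m^{1/4}$. We may assume that $r>2k$, since smaller values of $m$ are absorbed in the constant. We first smooth the rows of the confusion matrices, and then estimate the distribution of the smoothed rows.

*Smoothing.* All integrals over angles are with respect to the uniform probability measure. Let
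$$J(t)=\frac{3}{r(2r^2+1)}\left(\frac{\sin rt}{\sin t}\right)^4.$$
Since $(\sin rt/\sin t)^2=\sum_{|j|<r}(r-|j|)e^{2ijt}$, the function $J$ is a probability density, and it is a linear combination of $\cos 2jt$ for $0\le j\le2r$. Also, $J\le2r$, and $T\sim J$ satisfies $\mathbb E\sin^2T\le3/(2r^2)$.

For $a\in[0,1]^k$, write $\theta_z=\arccos\sqrt{a_z}$. Define a density on vectors $t$ of $k$ angles by
$$J(t;a)=\prod_z\tfrac12\big(J(t_z-\theta_z)+J(t_z+\theta_z)\big).$$
Factor $z$ is a linear combination of the terms $\cos(2jt_z)\cos(2j\theta_z)$, and $\cos(2j\theta_z)$ is a polynomial of degree $j$ in $a_z$. Thus, for fixed $t$, $J(t;a)$ is a polynomial in $a$ of total degree at most $D$.

Let $t\sim J(\cdot\,;a)$, and let $\tilde a=\cos^2t$ coordinatewise. Since $\big||\cos(\theta+T)|-|\cos\theta|\big|\le\sqrt2\,|\sin T|$, we have
$$\mathbb E\max_z\big(\sqrt{\tilde a_z}-\sqrt{a_z}\big)^2\le3k/r^2.$$
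Define
$$f_y(t)=\frac1m\sum_g\pi_g^y\,J(t;\alpha_g^y),\qquad\Phi(f)=\sum_y\inf_{b\in\Delta}\int\eta(b,\cos^2t)\,f_y(t)\,dt.$$
Apply Lemma 9 with $x=2/r$ to each row $\alpha_g^y$ and its smoothed version, in both directions. The shifted baseline depends only on $b$, so we may average and then minimize over $b$. This gives $|\Phi(f)-U|\le4k/r$.

*Extrapolation.* We use the inequality of Brudnyi and Ganzburg (1973). If $V\subseteq\mathbb R^n$ is a convex body, $Z\subseteq V$ has positive volume, and $P$ is a polynomial of degree at most $D$, then
$$\sup_V|P|\le\big(4n\,\mathrm{vol}(V)/\mathrm{vol}(Z)\big)^D\sup_Z|P|.$$
Take $V=\Delta$ and $Z=\{\pi\in\Delta:P(\pi)^2\le2\,\mathbb EP(\pi_g)^2\}$. This set contains $\pi_g$ with probability at least $1/2$, so its relative volume is at least $1/(2L)$. It follows that $\sup_\Delta P^2\le2\sqrt m\;\mathbb EP(\pi_g)^2$.

By the Riesz representation theorem, there is a polynomial $Q_g^y$, depending only on the distribution of $\pi_g$, such that for every $P$ of degree at most $D$,
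$$\mathbb E[Q_g^y(\pi_g)P(\pi_g)]=P(e_y),\qquad\text{and}\qquad\mathbb E\,Q_g^y(\pi_g)^2\le2\sqrt m.$$

*The estimator.* Set $\hat U=\Phi(\hat f)$, where
$$\hat f_y(t)=\frac1m\sum_g\mathbb E[\pi_g^y]\;Q_g^y(\pi_g)\,J(t;\hat p_g).$$
The polynomial $\pi\mapsto J(t;A_g^T\pi)$ has the value $J(t;\alpha_g^y)$ at $e_y$. Hence $\hat f_y(t)-f_y(t)$ is an average of $m$ independent terms of mean zero. Each term has second moment at most $6(2r)^{2k}\sqrt m$. Since $0\le\eta\le1$,
$$\mathbb E|\hat U-U|\le\frac{4k}r+\sum_y\mathbb E\|\hat f_y-f_y\|_1\le\frac{4k}r+3k(2r)^km^{-1/4}.$$
This is at most $C_{k,L}/\ln m$. ∎

**Proof** [of part (b)] Let $r=2\lceil2\ln m\rceil$. By Cai and Low (2011, Lemma 1), there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $r$, such that $\int|v|\,d\mu_1-\int|v|\,d\mu_0\ge c'/r$ for a universal $c'>0$.

We define two priors, indexed by $i\in\{0,1\}$. Independently for each region, let $V_g$ be $0$ with probability $9/10$, and otherwise draw it from $\mu_i$. Let $Z_g$ be an independent standard Gaussian. The false positive rate of the region is $\frac12+V_g/12$. Its true positive rate is $\frac12+Z_g/(2\sqrt r)$, clipped to $[0,1]$. Write $q_g=\pi_g^1$.

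*The unfairness values are separated.* Identify a row with its probability of predicting $1$. Then $\eta(\frac12,a)=2|a-\frac12|$ and $\eta(b,\frac12)\ge|b-\frac12|$. For $a\in[\frac14,\frac34]$, the map $b\mapsto\eta(b,a)$ is $4$-Lipschitz.

With probability $1-O(1/m)$, the regions with $V_g=0$ hold at least $4/5$ of the negatives. The optimal baseline for label $0$ is then $\frac12$, and this label contributes $\frac1{6m}\sum_g(1-q_g)|V_g|$ to $U$. The contribution of label $1$ has the same distribution under both priors. Hence the two means of $U$ differ by at least $c'/(120r)-O(1/m)$. Changing one region changes $U$ by at most $1/m$, so by the Efron–Stein inequality its variance is at most $1/m$ under each prior.

*The observations are close.* Clipping occurs in a given region with probability at most $2e^{-r/2}$. Without clipping, and given $q_g$, the prediction rate is a fixed affine function of $\kappa V_g+Z_g$, where
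$$\kappa=\frac{(1-q_g)\sqrt r}{6q_g}\le\frac{\sqrt r}3.$$
Let $\varphi_i$ be the density of $\kappa V_g+Z_g$ under prior $i$, and let $\varphi$ be the standard Gaussian density. Using $\int\varphi(x-u)\varphi(x-v)/\varphi(x)\,dx=e^{uv}$ and $j!\ge(j/e)^j$, we get
$$\|\varphi_0-\varphi_1\|_1^2\le\int\frac{(\varphi_0-\varphi_1)^2}{\varphi}=\sum_{j>r}\frac{\kappa^{2j}\,(\mathbb E_0V_g^j-\mathbb E_1V_g^j)^2}{j!}\le4\sum_{j>r}3^{-j}.$$
Including clipping, the total variation distance between the observations under the two priors is at most $5e^{-r/2}$ per region, hence at most $5/m$ overall.

Suppose that an estimator has expected error less than $c/\ln m$ for all confusion matrices, for a small enough $c$. Compare its output with the midpoint of the two means of $U$. By Markov's and Chebyshev's inequalities, for large $m$ this identifies the prior with probability at least $3/4$. This contradicts the bound on the total variation distance. ∎
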